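# How Much Variance Can Partial Sampling Remove? Sharp Bounds for Joint Linear Chance Constraints with Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial sample average approximation (PSAA) of Cheng, Gicquel and Lisser integrates part of the randomness in a chance constraint exactly and samples the rest. We determine how much this is guaranteed to gain over full sampling. Consider $m$ inequalities that are affine in a normal vector and hold jointly with a fixed probability $p$. Integrate out the $k$ directions that are best for these inequalities. For $m\to\infty$ and $k=o(m/\log m)$, the variance removed from each sample is, in the worst case,
$$(1+o(1))\;p\log(1/p)\,\sqrt{\frac{2k\log m}{\pi m}},$$
and independent rows attain this value. If instead $k\log m/m\to\infty$, then for every such system some $k$ directions remove all but $o(1)$ of the variance. The proof also gives a Kahn–Kalai–Linial type theorem for polyhedra in Gaussian space, with the asymptotically optimal constant.

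## 1 Introduction

We study chance constrained problems of the form
$$\min\ f(x)\quad\text{s.t.}\quad p_0(x):=\mathbb P\{g_i(x,\xi)\ge0,\ i=1,\dots,m\}\ge1-\eta,\quad x\in X,\tag{1}$$
where $\xi$ is normally distributed and each $g_i$ is affine in $\xi$. This class includes joint linear constraints with normal coefficients or right-hand sides.

The sample average approximation (SAA) replaces $p_0$ by an empirical frequency [15]. Cheng, Gicquel and Lisser [4] proposed to split $\xi$ into independent parts $\xi_1,\xi_2$, to sample $\xi_1$, and to integrate over $\xi_2$ exactly. They proved that the resulting PSAA is consistent, and obtained tractable formulations for scalar $\xi_2$. In their experiments its solutions were closer to the target probability than those of SAA. Their theory does not quantify this statistical advantage. A normal vector admits an independent split along every subspace, so one may hope for a large advantage from a good split.

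In numerical integration the same device is called preintegration. It never increases the variance [8], and Liu and Owen [14] select its direction by an active subspace method. The variance removed is an *influence* in the sense of Kahn, Kalai and Linial [9]. Keller, Mossel and Sen [10] developed the geometric version of this notion; see also [6], and [7] for another version. Their results give a convex set of fixed Gaussian measure in $\mathbb R^d$ a coordinate of geometric influence at least $c\sqrt{\log d}/d$, and a direction of influence at least $c/\sqrt d$. The second order cannot be improved for general convex sets, as the ball shows. For $m$ linear inequalities it yields $c/\sqrt m$, the best earlier bound that we know.

We show that the correct order for $m$ inequalities is $\sqrt{\log m/m}$, and we find the constant and the dependence on $k=\dim\xi_2$. The results below are for a fixed decision $x$, a fixed $p=p_0(x)\in(0,1)$, linear splits and independent samples.

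- With independent rows, no split with $k=o(m/\log m)$ removes more variance than the amount displayed in the abstract (Theorem 1).
- In the same range, every system of $m$ rows has a split that removes asymptotically this amount (Theorem 4, our main result).
- For all $k\le m$, every system has a split that leaves variance at most $Ce^{-ck\log m/m}$ (Theorem 2).

Section 2 defines the variance saving and lists the results that we cite. Section 3 treats independent rows, Section 4 treats general systems, and Section 5 concludes.

## 2 SAA and PSAA estimators

After an affine change of variables, $\xi$ has the standard normal law $\gamma$ on $\mathbb R^d$. The event in (1) is then $\{\xi\in K\}$ for a polyhedron
$$K=\{u:\ a_i\cdot u\le z_i,\ i=1,\dots,m\},\qquad |a_i|=1,\qquad \gamma(K)=p .$$
A linear split into independent parts corresponds to a subspace $E$ with orthogonal projection $P_E$, where $\xi_2=P_E\xi$ and $\xi_1=\xi-\xi_2$. Let $\Pi_E$ denote conditional expectation given $\xi_1$. SAA averages $N$ copies of $1_K$, and PSAA averages $N$ copies of $q=\Pi_E1_K$. The two variances are $p(1-p)/N$ and $(p(1-p)-\Delta_E(K))/N$, with $\Delta_E(K)$ as follows.

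**Definition 1 (Variance saving)** Let $g=P_E\xi$, let $g'$ be an independent standard normal vector in $E$, and put $\xi'=\xi-g+g'$. The saving of $E$ is
$$\Delta_E(K)=\|1_K-\Pi_E1_K\|_2^2=\mathbb E\,q(1-q)=\mathbb P\{\xi\in K,\ \xi'\notin K\}.$$
The guaranteed saving is
$$\delta_p(m,k)=\inf_K\ \sup_{\dim E\le k}\Delta_E(K),$$
where $K$ ranges over polyhedra of measure $p$ with at most $m$ rows, in any dimension.

For a unit vector $u$ we write $\Delta_u$ and $\Pi_u$ when $E=\mathbb Ru$. The saving is increasing in $E$, and it is subadditive over orthogonal sums by the Efron–Stein inequality. Centered functions of $\xi_2$ are orthogonal to functions of $\xi_1$, so
$$\operatorname{Var}\big(\mathbb P\{\xi\in K\mid P_E\xi\}\big)\le\Delta_E(K).\tag{2}$$

We say that $K$ is in *standard form* if $d=m$ and the $a_i$ are linearly independent. It suffices to prove lower bounds in this case. Indeed, if a subspace $W$ contains all the $a_i$, then $E\subset P_WE\oplus W^\perp$, so $\Delta_E\le\Delta_{P_WE}$. Unused coordinates can therefore be added or deleted. We can then repeat rows, perturb the normals, and shift the thresholds slightly to restore the measure $p$. Each $\Delta_E$ changes by at most the measure of the symmetric difference.

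We write $\varphi,\Phi$ for the standard normal density and distribution function, $Z$ for an independent standard normal variable, and
$$\tau=\sqrt{2\log m},\qquad \lambda=\tau\sqrt{k/m}.$$
For $v\in\mathbb R^m$ let $K(v)=\{u: a_i\cdot u\le z_i+v_i\ \forall i\}$, and let $K_s=K(s,\dots,s)$. The constants $c,C$ are absolute in Sections 4.1 and 4.2, and may depend on $p$ elsewhere. We use five known facts.

**(F1)** The function $v\mapsto\gamma(K(v))$ is log-concave [16].

**(F2)** The $r$-neighbourhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+r)$ [1].

**(F3)** The operator $T_sh(u)=\mathbb E\,h(e^{-s}u+\sqrt{1-e^{-2s}}\,\xi)$ multiplies the Hermite component $h_j$ of degree $j$ by $e^{-js}$. Moreover, $\|T_sh\|_2\le\|h\|_{1+e^{-2s}}$ and $\operatorname{Var}h\le\|\nabla h\|_2^2$ [1].

**(F4)** If $Y$ is normal with standard marginals and its correlation matrix has norm at most $\Lambda$, then $\mathbb P\{Y\le\zeta\}\le\prod_i\Phi(\zeta_i)^{1/\Lambda}$ [3].

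**(F5)** Let $Y,Y'$ be normal with standard marginals. Suppose that their correlations agree except on a set $\mathcal P$ of pairs, where they are $r_{ij}\in(-1,1)$ for $Y$ and $0$ for $Y'$. Then, by [12, Theorem 4.2.1],
$$|\mathbb P\{Y\le\zeta\}-\mathbb P\{Y'\le\zeta\}|\le\sum_{\{i,j\}\in\mathcal P}\frac{|r_{ij}|}{\sqrt{1-r_{ij}^2}}\exp\Big(-\frac{\zeta_i^2+\zeta_j^2}{2(1+|r_{ij}|)}\Big).$$

## 3 Independent rows

**Example** Minimize $x\in\mathbb R$ subject to $\mathbb P\{\xi\le(x,\dots,x)\}\ge p$, with $\xi$ standard normal in $\mathbb R^m$. The optimum $z$ solves $\Phi(z)^m=p$, and the polyhedron at the optimum is the orthant $O=(-\infty,z]^m$. As $m\to\infty$ we have $z\sim\tau$ and $m\varphi(z)\sim\tau\log(1/p)$.

**Theorem 1** *Every subspace $E$ of dimension at most $k$ satisfies $\Delta_E(O)\le\varphi(z)\sqrt{km}$. If $p$ is fixed, $m\to\infty$ and $\lambda\to0$, then, uniformly in $E$,*
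$$\Delta_E(O)\le(1+o(1))\,p\log(1/p)\,\lambda/\sqrt\pi .$$

*Proof.* In this proof subscripts on $\xi$ denote coordinates. Put $s_i=|P_Ee_i|$, so that $\sum s_i^2\le k$ and $\sum s_i\le\sqrt{km}$. The correlation of $\xi_i$ and $\xi_i'$ is $1-s_i^2$. Differentiating the bivariate distribution function in the correlation gives
$$\mathbb P\{\xi_i\le z<\xi_i'\}=\int_{1-s_i^2}^1\frac{e^{-z^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\varphi(z)s_i.\tag{3}$$
Summing over $i$ proves the first claim.

For the second claim we use $\Delta_E(O)\le\sum_i\mathbb P\{\xi\in O,\ \xi_i'>z\}$. The rows with $s_i>\sqrt\lambda/\tau$ have $\sum s_i\le k\tau/\sqrt\lambda=\sqrt{\lambda km}$, so by (3) they contribute $o(\lambda)$.

For any other row, write $s=s_i$ and $P_Ee_i=s^2e_i+s\sqrt{1-s^2}\,\omega$ with a unit vector $\omega\perp e_i$. Then
$$\xi_i'=(1-s^2)\xi_i+sD,\qquad D=Z-\sqrt{1-s^2}\,\omega\cdot\xi .$$
Condition on $Z$ and on the coordinates other than $\xi_i$. The event $\xi_i\le z<\xi_i'$ has probability at most $s\varphi(z)D_+e^{zsD_+}$. Indeed, if $sD\le z$, the event forces $z-sD<\xi_i\le z$. If $sD>z$, the bound exceeds one for large $m$.

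Let $O_i$ be the orthant with row $i$ deleted. It has measure $p+o(1)$, and $\Delta_\omega(O_i)\le\varphi(z)\sqrt m=o(1)$ by (3). By (2), the covariance of $1_{O_i}$ and $D_+$ tends to zero. Since $zs\to0$ and $\mathbb ED_+\le1/\sqrt\pi$,
$$\mathbb P\{\xi\in O,\ \xi'_i>z\}\le(p/\sqrt\pi+o(1))\,\varphi(z)s_i .$$
Summing over $i$ completes the proof. ∎

## 4 Theoretical results for general polyhedra

### 4.1 Facets and slices

Suppose that the hyperplanes $\{a_i\cdot u=z_i\}$ are distinct. The Gaussian area of facet $i$ is
$$\sigma_i=\varphi(z_i)\,\mathbb P\{a_j\cdot\xi\le z_j\ \forall j\ne i\mid a_i\cdot\xi=z_i\}=\frac{\partial\gamma(K)}{\partial z_i}.$$
The *area* of a set of rows is the sum of their $\sigma_i$, and $S=\sum_i\sigma_i$.

A *slice* is the intersection of $K$ with a translate of a fixed subspace. A row that is constant on a slice either empties it or can be ignored. If $K$ is in standard form, the other rows have distinct hyperplanes in almost every slice, so the next lemma applies to slices. Part (ii) is Nazarov's inequality, and we obtain (iii) from its proof in [5].

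**Lemma 1** *Let $m\ge2$, and let $K$ have at most $m$ rows, distinct hyperplanes and measure $q$. Then*

*(i) $\gamma(K(v))\le q\exp(\sum_i\sigma_iv_i/q)$ for all $v$, provided $q>0$;*

*(ii) $S\le C\tau$;*

*(iii) $q-\gamma(K_{-1/\tau})\le Cq(1-q)+1/m$.*

*Proof.* Part (i) is the tangent inequality for the concave function $\log\gamma(K(v))$.

The variable $\max_i(a_i\cdot\xi-z_i)$ has density $\rho(s)=\sum_i\varphi(z_i+s)Q_i(s)$, where
$$Q_i(s)=\mathbb P\{(a_j-(a_i\cdot a_j)a_i)\cdot\xi\le z_j-(a_i\cdot a_j)z_i+(1-a_i\cdot a_j)s\ \ \forall j\neq i\}$$
is nondecreasing, and $\rho(0)=S$. Let $-1/\tau\le s\le0\le s'\le1/\tau$. If $z_i\le2\tau+1$, then $\varphi(z_i+s)\le C\varphi(z_i+s')$. Otherwise $\varphi(z_i+s)\le m^{-4}$. Hence $\rho(s)\le C\rho(s')+m^{-3}$, and averaging over $s'$ gives
$$\rho(s)\le C\tau(1-q)+m^{-3}.$$
The case $s=0$ is (ii). Integration over $s$ gives (iii), because its left side is also at most $q$. ∎

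The next lemma passes from a large subspace to a small one. Its use of subadditivity under rotations follows Kindler, Kirshner and O'Donnell [11].

**Lemma 2** *If $\dim E_1=D\ge k\ge1$, then some $E\subset E_1$ of dimension at most $k$ satisfies $\Delta_E(K)\ge c\sqrt{k/D}\,\Delta_{E_1}(K)$.*

*Proof.* If $k>D/100$, split $E_1$ into at most $100$ orthogonal pieces and use subadditivity. Otherwise let $E$ be a uniformly random $k$-dimensional subspace of $E_1$. By averaging over slices parallel to $E_1$, it suffices to prove $\mathbb E\Delta_E(A)\ge c\sqrt{k/D}\,q(1-q)$ for $A\subset\mathbb R^D$ of measure $q$.

Let $y,w$ be independent standard normal vectors. Let $w_\theta$ be $w$ rotated by the angle $\theta$ along a uniformly random great circle. Put
$$\chi_\theta=1_A\big((y+w_\theta)/\sqrt2\big),\qquad \nu(\theta)=\mathbb P\{\chi_0\ne\chi_\theta\},\qquad V=\mathbb E\operatorname{Var}(\chi_0\mid y,|w|).$$
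Then $\nu(j\theta)\le j\nu(\theta)$ for positive integers $j$. Since $y+w$ and $y-w$ are independent, $2q(1-q)=\nu(\pi)\le4V$.

By Laplace's formula, averaging at angle $\theta$ multiplies spherical harmonics of degree $l$ by $\mathbb E(\cos\theta+\mathrm i\,\omega_1\sin\theta)^l$, with $\omega$ uniform on $S^{D-2}$. For $l\ge1$ and $\theta\in[\pi/4,\pi/2]$, its modulus is at most $(\cos^2\theta+\sin^2\theta/(D-1))^{1/2}\le3/4$. So $\nu(\theta)\ge V/2\ge q(1-q)/4$ on this interval. Taking $j=\lfloor\pi/(2\theta)\rfloor$ gives
$$\nu(\theta)\ge\theta\,q(1-q)/(2\pi),\qquad 0<\theta\le\pi/2 .$$

Replacing $w$ by $w-2P_Ew$ resamples the $E$-component of $(y+w)/\sqrt2$. It also rotates $w$, in a uniformly random direction, by the angle $\Theta=2\arcsin\sqrt B$, where $B=|P_Ew|^2/|w|^2$ is independent of $(y,w)$. Thus $\mathbb E\Delta_E(A)=\frac12\mathbb E\,\nu(\Theta)$. We have $\mathbb EB=k/D$ and $\mathbb EB^2\le3k^2/D^2$. The Paley–Zygmund and Markov inequalities give $\mathbb P\{k/(2D)\le B\le1/2\}\ge\frac1{12}-\frac1{50}$, and the claim follows. ∎

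### 4.2 Removing almost all the variance

Let $K$ be in standard form and let $1\le\ell\le m$. Let $E_0$ be spanned by the normals of the $\ell$ rows of largest area together with $\ell$ leading eigenvectors of $\sum_ia_ia_i^T$. Write $P_0=P_{E_0}$ and $b_i=a_i-P_0a_i$. The matrix has trace $m$, so Lemma 1(ii) gives
$$\dim E_0\le2\ell,\qquad \sum_ib_ib_i^T\preceq\frac m\ell I,\qquad \sigma_i\le\frac{C\tau}\ell\ \text{ whenever } b_i\ne0.\tag{4}$$
The next proof combines hypercontractivity and interpolation, in the manner of [2, 6, 9].

**Lemma 3** *Let $h=\Pi_{E_0}1_K$. If $\ell\ge m^{0.9}$ and $m$ exceeds an absolute constant, then $\operatorname{Var}(T_sh)\le m^{-s/5}$ for $0\le s\le3$.*

*Proof.* We have $\nabla T_11_K=-\sum_ia_i\psi_i$, where $\psi_i=e^{-1}\partial(T_11_K)/\partial z_i$. These functions satisfy $0\le\psi_i\le1$ and $\mathbb E\psi_i=e^{-1}\sigma_i$. Hence $\nabla T_3h=-e^{-2}\sum_ib_i\,\Pi_{E_0}T_2\psi_i$. By (F3), $\|T_2\psi_i\|_2^2\le\sigma_i^{2/(1+e^{-4})}\le\sigma_i^{1.9}$. By (F3) and (4),
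$$\operatorname{Var}(T_3h)\le\frac m\ell\sum_{b_i\ne0}\sigma_i^{1.9}\le\frac m\ell\,C\tau\Big(\frac{C\tau}\ell\Big)^{0.9}\le m^{-3/5}.$$
The function $s\mapsto\operatorname{Var}(T_sh)=\sum_{j\ge1}e^{-2js}\|h_j\|_2^2$ is log-convex and is at most one at $s=0$. The claim follows. ∎

**Theorem 2** *Let $m\ge2$ and $1\le k\le m$. Every polyhedron $K$ with at most $m$ rows admits a subspace $E$ of dimension at most $k$ with*
$$\operatorname{Var}(\Pi_E1_K)\le C\exp(-ck\log m/m).$$

*Proof.* We may assume that $K$ is in standard form, $m$ is large and $k\ge m/\log m$. We first show that, for $\psi$ of pure Hermite degree $j\ge1$ and a uniformly random unit vector $u$,
$$\mathbb E_u\|\Pi_u\psi\|_2^2\le\Big(1-\frac{\min(j,m)}{5m}\Big)\|\psi\|_2^2.\tag{5}$$

Let $\|\psi\|_2=1$, and decompose $\psi$ by its Hermite degree $n$ in the direction $u$. The squared norms of the components, averaged over $u$, define a law for $n$. The left side of (5) is $\mathbb P\{n=0\}$, and
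$$\mathbb En=\mathbb E_u\|\partial_u\psi\|_2^2=\frac jm,\qquad \mathbb E\,n(n-1)=\mathbb E_u\|\partial_u^2\psi\|_2^2=\frac{2j(j-1)+\|\chi\|_2^2}{m(m+2)},$$
where $\chi=\sum_i\partial_i^2\psi$. The Gaussian adjoint satisfies $\|\partial_i^*\chi\|_2^2=\|\chi\|_2^2+\|\partial_i\chi\|_2^2$, so
$$\|\chi\|_2^2=\sum_i\langle\partial_i\psi,\partial_i^*\chi\rangle\le\sqrt{j(m+j)}\,\|\chi\|_2 .$$
Therefore $\mathbb En^2\le5\max(j/m,j^2/m^2)$, and (5) follows from $\mathbb P\{n\ge1\}\ge(\mathbb En)^2/\mathbb En^2$.

Now take $\ell=\lfloor k/4\rfloor$ and $r=\lfloor k/2\rfloor$. Let $E$ be spanned by $E_0$ and independent uniform unit vectors $u_1,\dots,u_r$. Then $\Pi_E1_K=\Pi_E\Pi_{u_r}\cdots\Pi_{u_1}h$, and each projection preserves Hermite degrees. Applying (5) $r$ times and then Lemma 3,
$$\mathbb E\operatorname{Var}(\Pi_E1_K)\le\operatorname{Var}(T_{r/(10m)}h)+e^{-r/5}\le m^{-r/(50m)}+e^{-r/5}.\qquad∎$$

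### 4.3 An isoperimetric inequality

The Gaussian isoperimetric inequality bounds $S$ below only by a constant. We show that a polyhedron with no good split has asymptotically at least the area of the orthant. From now on $E_0$ is built with $\ell=\lceil m/\tau^4\rceil$.

**Theorem 3** *Fix $p\in(0,1)$. Let $m\to\infty$, $k\ge1$ and $\lambda\to0$. Suppose that $K$ is in standard form, $\gamma(K)=p$, and*
$$\Delta_E(K)\le\lambda\quad\text{whenever }\dim E\le k.\tag{6}$$
*Then $\sum_i\sigma_i|P_0a_i|=o(\tau)$ and $S\ge(1-o(1))\,\tau\,p\log(1/p)$.*

*Proof.* By (6) and Lemma 2,
$$\Delta_{E_0}(K)\le C\lambda\max\big(1,\sqrt{\ell/k}\big)\le C(\lambda+1/\tau)\to0.\tag{7}$$
We shall set aside rows of total area $o(\tau)$ so that the others form small, asymptotically independent blocks.

*Step 1: most of the area has normals almost orthogonal to $E_0$.* Put $v_i=-|P_0a_i|/\tau$. In a slice parallel to $E_0$, passing from $K$ to $K(v)$ moves each hyperplane inward by $1/\tau$. Averaging Lemma 1(iii) over slices gives $p-\gamma(K(v))\le C\Delta_{E_0}(K)+1/m\to0$. Lemma 1(i) then gives $\sum_i\sigma_i|P_0a_i|=o(\tau)$.

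Choose $\theta\to0$ so slowly that the rows outside
$$G_1=\{i:|P_0a_i|\le\theta\}$$
have area $o(\tau)$. For $i,j\in G_1$ put $\bar b_i=b_i/|b_i|$ and $r_{ij}=\bar b_i\cdot\bar b_j$. With $\Lambda=2\tau^4$, (4) gives
$$\sum_{j\in G_1}\bar b_j\bar b_j^T\preceq\Lambda I,\qquad\sum_{j\in G_1}r_{ij}^2\le\Lambda,\qquad\sigma_i\le C\tau^5/m\quad(i\in G_1).\tag{8}$$

*Step 2: if $r\le1$ and $r\tau\to\infty$, then $\gamma(K_r)\to1$.* Put $s=r/\tau$. By (7) and Lemma 3,
$$\|T_s1_K-p\|_2\le\Delta_{E_0}(K)^{1/2}+e^{-r\tau/20}\to0 .$$
So $T_s1_K\ge p/2$ outside a set of measure $o(1)$. The set $K_r$ contains the $r$-neighbourhood of $K$. Wherever $T_s1_K\ge p/2$, (F2) therefore gives
$$T_s1_{K_r}\ge\Phi\big(\Phi^{-1}(p/2)+r/\sqrt{2s}\big)\to1 .$$
Integration proves the claim.

*Step 3: most thresholds are large.* Given $y=P_0\xi$, a row $i\in G_1$ reads $\bar b_i\cdot\xi\le z_i(y)$, where $z_i(y)=(z_i-a_i\cdot y)/|b_i|$. The left sides are independent of $y$. Call $y$ *typical* if
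$$\mathbb P\{\xi\in K\mid y\}\ge p-\Delta_{E_0}(K)^{1/4}\quad\text{and}\quad\max_{i\in G_1}|a_i\cdot y|\le2\theta\tau .$$
By (2), (7) and a union bound, $y$ is typical with probability $1-o(1)$. For typical $y$, (F4) yields
$$\sum_{i\in G_1}\big(1-\Phi(z_i(y))\big)\le\Lambda\log(2/p).\tag{9}$$
Fix one typical $y_0$, and set aside the rows with $1-\Phi(z_i(y_0))>\tau^{10}/m$. There are at most $Cm/\tau^6$ of them, so their area is $O(1/\tau)$ by (8). The remaining rows satisfy $z_i(y_0)\ge(1-o(1))\tau$. Hence they satisfy
$$z_i(y)\ge(1-o(1))\tau\quad\text{uniformly over typical }y.\tag{10}$$

*Step 4: blocks.* We use region growing, as in [13]. Give the remaining rows the pseudometric $\min|\bar b_i\pm\bar b_j|=\sqrt{2-2|r_{ij}|}$. By (8), a ball of radius one contains at most $4\Lambda$ rows.

Pick a remaining row of largest area. For $0\le j\le\lfloor\sqrt\tau\rfloor$, let $B_j$ consist of the remaining rows within distance $j/\sqrt\tau$ of it. The last of these sets has at most $4\Lambda$ times the area of the first. So for some $j$ the ratio of the areas of $B_{j+1}$ and $B_j$ is at most $(4\Lambda)^{1/\lfloor\sqrt\tau\rfloor}=1+o(1)$. Declare $B_j$ a block, set aside $B_{j+1}\setminus B_j$, and repeat on the rows outside $B_{j+1}$.

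Let $G$ be the union of the blocks. By Lemma 1(ii), the rows outside $G$ have area $o(\tau)$. Each block has at most $4\Lambda$ rows, and rows in different blocks satisfy $|r_{ij}|\le1-1/(2\tau)$.

*Step 5: the blocks are asymptotically independent.* Let $y$ be typical and $s\ge0$, and put $\zeta_i=z_i(y)+s$. For a block $B$ let $\pi_B(s)=\mathbb P\{\bar b_i\cdot\xi>\zeta_i\text{ for some }i\in B\}$. We claim that, uniformly in $y$ and $s$,
$$\mathbb P\{\bar b_i\cdot\xi\le\zeta_i\ \forall i\in G\}=\prod_B(1-\pi_B(s))+o(1).\tag{11}$$

Apply (F5) to the pairs in different blocks, for which $(1-r_{ij}^2)^{-1/2}\le\sqrt{2\tau}$. Pairs with a threshold above $3\tau$ contribute at most $\sqrt{2\tau}\,m^{2-9/2}$. For the other rows put $\mu_i=e^{-\zeta_i^2/2}$. By (9) and (10), $\sum\mu_i\le C\tau^5$ and $\max\mu_i\le m^{-1+o(1)}$. The pairs with $|r_{ij}|\le\tau^{-2}$ contribute at most
$$C\sum_{i,j}|r_{ij}|\mu_i\mu_j\le C\sum_i\mu_i\Big(\Lambda\sum_j\mu_j^2\Big)^{1/2}\le m^{-1/2+o(1)} .$$
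Each row belongs to at most $\Lambda\tau^4$ further pairs. For these $1/(1+|r_{ij}|)\ge\frac12+\frac1{8\tau}$, so by (10) each term is at most $\sqrt{2\tau}\,(\mu_i+\mu_j)e^{-\tau/9}$. Their sum is at most $C\tau^{14}e^{-\tau/9}\to0$. This proves (11).

*Step 6: enlarging $K$.* Fix $\kappa>0$. By (10), $\pi_B(0)\le m^{-1+o(1)}$, so $\zeta_B:=\Phi^{-1}(1-\pi_B(0))\ge(1-o(1))\tau$. By (F2),
$$\pi_B(\kappa/\tau)\le1-\Phi(\zeta_B+\kappa/\tau)\le e^{-\kappa\zeta_B/\tau}\pi_B(0)\le(e^{-\kappa}+o(1))\,\pi_B(0).$$
By (11) and typicality, $\prod_B(1-\pi_B(0))\ge p-o(1)$. Use $1-\alpha\beta\ge(1-\beta)^\alpha$ for $\alpha,\beta\in[0,1]$, apply (11) with $s=\kappa/\tau$, and average over $y$. Since $|b_i|\le1$, we obtain
$$\mathbb P\{a_i\cdot\xi\le z_i+\kappa/\tau\ \ \forall i\in G\}\ge p^{\,e^{-\kappa}}-o(1).$$

Choose $r\le1$ with $r\tau\to\infty$ and $r\sum_{i\notin G}\sigma_i\to0$. Put $v_i=\kappa/\tau$ for $i\in G$ and $v_i=r$ otherwise. By Step 2, the shifted rows outside $G$ all hold with probability $1-o(1)$. Lemma 1(i) now gives
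$$p^{\,e^{-\kappa}}-o(1)\le\gamma(K(v))\le p\exp\Big(\frac{\kappa S}{\tau p}+o(1)\Big).$$
Thus $\liminf S/\tau\ge p\log(1/p)\,(1-e^{-\kappa})/\kappa$. Let $\kappa\downarrow0$. ∎

### 4.4 The sharp guaranteed saving

**Theorem 4** *Fix $p\in(0,1)$. If $m\to\infty$ and $1\le k=o(m/\log m)$, then*
$$\delta_p(m,k)=(1+o(1))\;p\log(1/p)\,\sqrt{\frac{2k\log m}{\pi m}} .$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take a sequence of polyhedra in standard form. We may assume (6), since $p\log(1/p)/\sqrt\pi<1$. Passing to a subsequence, we may also assume that either $k\to\infty$ or $k$ is constant. By Theorem 3, it suffices to find $E$ with
$$\Delta_E(K)\ge S\sqrt{k/(\pi m)}-o(\lambda).\tag{12}$$

*Step 1: from facet areas to savings.* Fix $H>0$ and a subspace $E$ of dimension at most $k$. With $g,g'$ as in Definition 1, put
$$w_i(g,g')=\min\big\{(a_i\cdot(g'-g))_+,\ H\sqrt{k/m}\big\}$$
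if $|P_Ea_i|\le1/2$, and $w_i=0$ otherwise. If $\xi\in K\setminus K(-w)$, then $\xi'\notin K$.

Let $F(g)=\mathbb P\{\xi\in K\mid g\}$, let $\sigma_i(g)=\partial F(g)/\partial z_i$, and let $W=\sum_iw_i\sigma_i(g)$. Lemma 1, applied to slices parallel to $E^\perp$, gives $W\le CH\lambda$ and, when $F(g)>0$,
$$\mathbb P\{\xi\in K\setminus K(-w)\mid g,g'\}\ge F(g)\big(1-e^{-W/F(g)}\big).$$
By (2) and (6), $F(g)\ge p/2$ with probability $1-O(\lambda)$. Hence $\Delta_E(K)\ge\mathbb EW-o(\lambda)$, uniformly in $E$.

Let $U_i$ have the normalized Gaussian surface measure of facet $i$, independently of $g'$. The law of $P_EU_i$ has density $\sigma_i(g)/\sigma_i$ with respect to that of $g$. Therefore
$$\Delta_E(K)\ge\sum_i\sigma_i\,\mathbb E\,w_i(P_EU_i,g')-o(\lambda).\tag{13}$$

We shall choose $E$ at random so that
$$\sqrt{m/k}\ \,\mathbb E_{E,g'}\,w_i(P_Eu,g')\ge\frac1{\sqrt\pi}-\frac CH-o(1),\tag{14}$$
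uniformly over rows $i$ and points $u$ of facet $i$, outside a part of the boundary of area $o(\tau)$. Averaging (13) over $E$, and letting $m\to\infty$ and then $H\to\infty$, will prove (12).

All rows have $z_i\ge\Phi^{-1}(p)$, and those with $z_i>2\tau$ have total area at most $m^{-3}$. We may thus assume $|z_i|\le2\tau$. The surface measure of facet $i$ is dominated by the law of
$$u=\xi+(z_i-a_i\cdot\xi)a_i.\tag{15}$$
So we may also assume any property of $u$ that fails with probability $O(m^{-2})$ under (15).

*Step 2: the case $k\to\infty$.* Let $E$ be a uniformly random $k$-dimensional subspace. Write $P_Ea_i=s^2a_i+s\sqrt{1-s^2}\,\omega$, where $s=|P_Ea_i|$ and $\omega$ is a uniform unit vector orthogonal to $a_i$. Then
$$a_i\cdot(g'-P_Eu)=s\big(Z-sz_i-\sqrt{1-s^2}\,\omega\cdot u\big).$$
In probability, $s\sqrt{m/k}\to1$, and $sz_i\to0$ because $\lambda\to0$. By (15) we may assume $|u-z_ia_i|^2=(1+o(1))m$, so $\omega\cdot u$ is asymptotically standard normal. Thus $\sqrt{m/k}\,a_i\cdot(g'-P_Eu)$ converges in law to $\sqrt2Z$. Since $\mathbb E(\sqrt2Z)_+=1/\sqrt\pi$ and $\min(t,H)\ge t-t^2/H$, (14) follows.

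*Step 3: the case of constant $k$.* A uniformly random subspace would lose a constant factor here, so we use random signs. It suffices to consider $i\in G_1$, in the notation of (8). Theorem 3 and (8) give $cm/\tau^4\le n\le m$ for $n=|G_1|$. With independent uniform signs $\varepsilon_{jl}$, let $V$ be the matrix with columns
$$n^{-1/2}\sum_{j\in G_1}\varepsilon_{jl}\bar b_j,\qquad l=1,\dots,k,$$
and let $E$ be its range. The matrix $M=V^TV$ has mean $I$, and its entries have variance at most $2\Lambda/n$. So $M\to I$ in probability, and we may work on the event that $M$ is invertible.

Put $Y_l=\sum_j\varepsilon_{jl}r_{ij}$. Then $V^Ta_i=|b_i|Y/\sqrt n$ and $\mathbb E|Y|^2\le k\Lambda$, so $|P_Ea_i|\to0$ in probability. With an independent standard normal vector $\mathbf Z\in\mathbb R^k$,
$$a_i\cdot(g'-P_Eu)=\frac{|b_i|}{\sqrt n}\,Y\cdot D,\qquad D=M^{-1/2}\mathbf Z-M^{-1}V^Tu .$$
Since $r_{ii}=1$, Jensen's inequality given the signs of row $i$ yields $\mathbb E|Y|\ge\sqrt k$. Since $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$, Hölder's inequality shows that $\bar Y=Y/\mathbb E|Y|$ satisfies $\mathbb E|\bar Y|^2\le3$. Moreover,
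$$\sqrt{m/k}\,\big(a_i\cdot(g'-P_Eu)\big)_+\ge(1-\theta)(\bar Y\cdot D)_+ .\tag{16}$$

It remains to find the joint law of $\bar Y$ and $D$. Write $\bar Y_l=\sum_j\varepsilon_{jl}\alpha_j$ and $(V^Tu)_l=\sum_j\varepsilon_{jl}\beta_j$, where $\alpha_j=r_{ij}/\mathbb E|Y|$ and $\beta_j=\bar b_j\cdot u/\sqrt n$. By (15) we may assume
$$\max_j|\beta_j|\le\frac{5\tau}{\sqrt n},\qquad\Big|\sum_j\alpha_j\beta_j\Big|\le\frac{5\tau\Lambda}{\sqrt n},\qquad\sum_j\beta_j^2=1+o(1).$$
The first two are normal tail bounds, using $|\sum_jr_{ij}\bar b_j|\le\Lambda$. The third follows from Gaussian concentration, because $u\mapsto|\beta|$ is $\sqrt{\Lambda/n}$-Lipschitz and has mean square one at $u=\xi$, while $|u-\xi|\le5\tau$ except with probability $O(m^{-2})$.

At most $3n^{1/4}$ indices have $|\alpha_j|>n^{-1/8}$, and the sum of $|\beta_j|$ over them tends to zero. Condition on their signs. On the other indices all coefficients tend to zero, $\sum\alpha_j\beta_j\to0$ and $\sum\beta_j^2\to1$. By Lindeberg's theorem, applied to each column, $V^Tu$ is asymptotically standard normal and asymptotically independent of $\bar Y$. Hence $\bar Y\cdot D$ has asymptotically the law of $\sqrt2\,|\bar Y|Z$. Its positive part has mean $1/\sqrt\pi$ and second moment at most $3$. Now (16) gives (14). ∎

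**Corollary 1** *For fixed $p\in(0,1)$, all $m\ge2$ and all $k\ge1$, $\delta_p(m,k)$ lies between two positive multiples of $\min\{1,\sqrt{k\log m/m}\}$. The multiples depend only on $p$.*

*Proof.* The upper bound follows from the first claim of Theorem 1 and $\Delta_E\le1/4$. Theorem 4 provides $\kappa_0,m_0$ such that the lower bound holds for $m\ge m_0$ and $k\le\kappa_0m/\log m$. Monotonicity covers larger $k$, and Lemma 2 with $E_1=\mathbb R^m$ covers $m<m_0$. ∎

For a polyhedron with distinct hyperplanes, the geometric influence [10] of a unit vector $u$ is $I_u(K)=\sum_i\sigma_i|a_i\cdot u|$.

**Corollary 2** *Fix $p\in(0,1)$. As $m\to\infty$, every polyhedron of measure $p$ with at most $m$ facets satisfies*
$$\max_{|u|=1}I_u(K)\ge(1-o(1))\;p\log(1/p)\,\sqrt{2\log m/m},$$
*and the orthant attains this bound asymptotically.*

*Proof.* The $\sigma_i$ depend continuously on the rows when the hyperplanes are distinct. After adding remote rows and perturbing, we may therefore assume standard form. We may also assume $\max_uI_u\le\tau/\sqrt m$.

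By (F2), an interval of measure $q$ has Gaussian boundary measure at least $\varphi(\Phi^{-1}(q))\ge q(1-q)$. Averaging over lines parallel to $u$ gives $\Delta_u\le I_u$, so Theorem 3 applies with $k=1$. The bound follows from
$$\max_uI_u=\max_{\varepsilon_i=\pm1}\Big|\sum_i\varepsilon_i\sigma_ia_i\Big|\ge\Big(\sum_i\sigma_i^2\Big)^{1/2}\ge\frac S{\sqrt m}.$$
For the orthant these are equalities, and $S=m\varphi(z)\Phi(z)^{m-1}\sim\tau p\log(1/p)$. ∎

## 5 Conclusions

For $m$ inequalities affine in a normal vector and a fixed probability level, the worst-case advantage of PSAA over SAA is governed by $k\log m/m$. When this ratio tends to zero, independent rows are asymptotically the hardest instance, and even the best linear split removes only a vanishing fraction of their variance. This range includes the scalar splits behind the tractable formulations of [4]. When the ratio tends to infinity, a suitable split removes almost all the variance for every instance.

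For $k$ of order $m/\log m$ we have determined the guaranteed saving only up to constant factors. Our subspaces may depend on the decision $x$. The results do not cover nonlinear splits, such as the spherical-radial decomposition, or quasi-Monte Carlo sampling.

## References

1. Bogachev, V.I.: Gaussian Measures. American Mathematical Society (1998)
2. Chatterjee, S.: Superconcentration and Related Topics. Springer (2014)
3. Chen, W.-K., Dafnis, N., Paouris, G.: Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Advances in Mathematics **280**, 643–689 (2015)
4. Cheng, J., Gicquel, C., Lisser, A.: Partial sample average approximation method for chance constrained problems. Optimization Letters **13**, 657–672 (2019)
5. Chernozhukov, V., Chetverikov, D., Kato, K.: Detailed proof of Nazarov's inequality. arXiv:1711.10696 (2017)
6. Cordero-Erausquin, D., Ledoux, M.: Hypercontractive measures, Talagrand's inequality, and influences. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2050. Springer (2012)
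7. De, A., Nadimpalli, S., Servedio, R.A.: Convex influences. In: Innovations in Theoretical Computer Science (2022)
8. Griewank, A., Kuo, F.Y., Leövey, H., Sloan, I.H.: High dimensional integration of kinks and jumps – smoothing by preintegration. arXiv:1712.00920 (2017)
9. Kahn, J., Kalai, G., Linial, N.: The influence of variables on Boolean functions. In: Foundations of Computer Science, pp. 68–80 (1988)
10. Keller, N., Mossel, E., Sen, A.: Geometric influences. Annals of Probability **40**(3), 1135–1166 (2012)
11. Kindler, G., Kirshner, N., O'Donnell, R.: Gaussian noise sensitivity and Fourier tails. Israel Journal of Mathematics **225**, 71–109 (2018)
12. Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. Springer (1983)
13. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM **46**(6), 787–832 (1999)
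14. Liu, S., Owen, A.B.: Pre-integration via active subspaces. arXiv:2202.02682 (2022)
15. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM Journal on Optimization **19**(2), 674–699 (2008)
16. Prékopa, A.: Stochastic Programming. Kluwer (1995)
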